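\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\Hs}{H_{set}}
\newcommand{\Vs}{V_{set}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}

\title{A characterization of sums of geometric terms for random walks in the quarter-plane with bounded jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the invariant measure of a homogeneous random walk in the quarter-plane is a sum of geometric terms $\rho^i\sigma^j$ with $0<\rho,\sigma<1$. The jumps may have any bounded length, provided that the interior jumps do not all lie on one line through the origin. We first show that the terms of a finite sum form a single staircase with an odd number of points. This extends a theorem of Chen, Boucherie and Goseling beyond nearest-neighbour walks and shows that its even case is empty. If the interior jumps can increase every non-zero, non-negative combination of the coordinates, the same holds for all finite signed mixtures of geometric terms. Secondly, we prove a converse: a finite set of terms occurs for some such walk if and only if it is an odd staircase that, in logarithmic coordinates, is in convex position with the origin. Finally, for interior probabilities that satisfy both conditions and are given up to a rescaling of time, we determine exactly which numbers of terms are possible.
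\end{abstract}

\section{Introduction}

Two interacting queues are commonly modelled by a random walk in the quarter-plane. Batch arrivals and batch services lead to jumps of length greater than one. When the invariant measure is a linear combination of geometric terms $\rho^i\sigma^j$, the usual performance measures are explicit, so it is useful to know when this happens. Throughout the paper, a geometric term has $0<\rho,\sigma<1$.

The known structural results concern nearest-neighbour walks. Latouche and Miyazawa~\cite{LM} characterize product forms. The compensation approach~\cite{AWZ} gives infinite sums for walks without transitions to the North, Northeast and East. Adan and Dimitriou~\cite{AD} describe a class for which compensation stops after three terms. Chen, Boucherie and Goseling give necessary conditions for finite sums in~\cite{CBG15} and, under a separation condition on the terms, for infinite sums in~\cite{CBG13}.

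The result closest to ours is Theorem~1 of~\cite{CBG}. It states that the terms of a finite sum form a chain, each end of which satisfies the balance equations of one axis. The number of terms is odd if the two ends belong to different axes and even otherwise. The extension to longer jumps is raised in the conclusion of~\cite{CBG15}, where it is noted that it needs different techniques. For reflected Brownian motion in a wedge, Dieker and Moriarty~\cite{DM} showed, under a non-degeneracy condition, that a sum-of-exponentials density has an odd number of terms.

Our first contribution, Theorem~\ref{thm:main}, strengthens Theorem~1 of~\cite{CBG} in three ways, for walks whose interior jumps span the plane.
\begin{enumerate}
\item It allows arbitrary bounded jumps, boundary layers of any width and arbitrary behaviour near the origin.
\item It shows that the number of terms is always odd, with one end for each axis. The even case does not occur, even for the walks of~\cite{CBG}.
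\item Under condition (B) below, which excludes the walks of the compensation approach, it applies to all finite signed mixtures of geometric terms, discrete or continuous. Each of them reduces to a finite sum.
\end{enumerate}
The main new tool is a comparison of two geometric solutions of the same half-plane problem by H\"older's inequality (Lemma~\ref{lem:key}).

Our second contribution is to show that these conditions are sharp. Theorem~\ref{thm:converse} gives a necessary and sufficient geometric condition for a finite set of terms to occur for some walk. Theorem~\ref{thm:count} shows that, for interior probabilities satisfying (B) and fixed up to rescaling, the possible numbers of terms are exactly $1,3,\dots,2\kappa-1$, where $\kappa$ is given by a simple recursion. Previously only an upper bound for nearest-neighbour walks was available~\cite[Theorem~2]{CBG}. The walks that we construct are homogeneous. Bai and Goseling~\cite{BG} realize given sums by inhomogeneous boundary rates.

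We use several ideas from earlier work. The coupling of terms that share a coordinate comes from~\cite{AWZ,CBG15}. Convexity in logarithmic coordinates and the uniqueness of moment sequences are used in~\cite{CBG13}. Staircases on a convex level curve are used for harmonic functions of walks with long jumps in~\cite{HRT}. The recursion for $\kappa$ resembles the iteration used for decay rates in~\cite{KM}.

The paper is organized as follows. Section~\ref{sec:model} describes the model. Section~\ref{sec:char} contains the characterization, a detection algorithm and the count of terms. In Section~\ref{sec:constr} we construct walks with prescribed terms. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} discusses the scope of the results. The proofs of Theorems~\ref{thm:main} and~\ref{thm:count} are in the appendices.

\section{Model and problem statement}\label{sec:model}

Let $R$ be an irreducible Markov chain on $S=\N^2$ with transition matrix $P$. States are written $n=(i,j)$ and jumps $w=(s,t)$. We call $R$ a \emph{random walk} if there are integers $b,K_0\ge1$ such that $P(n,n+w)$ vanishes for $\|w\|_\infty>b$ and depends only on $w$ and $(\min(i,K_0),\min(j,K_0))$. For $i,j\ge K_0$ this probability is denoted by $p_w$. We call $p$ the \emph{interior law} and the vectors $w\ne0$ with $p_w>0$ its \emph{steps}. Inequalities between vectors hold coordinatewise.

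Two conditions on $p$ will be used.
\begin{itemize}
\item[(A)] The steps span $\R^2$.
\item[(B)] For every non-zero $v\in[0,\infty)^2$ there is a step $w$ with $v\cdot w>0$.
\end{itemize}
Condition (A) is assumed throughout, and (B) only where stated. For $b=1$, condition (B) says that each coordinate can increase and that $p_{1,0}+p_{1,1}+p_{0,1}>0$. The latter is the standing assumption of~\cite{CBG}.

Far from the vertical axis, $R$ behaves as the chain on $\Z\times\N$ with transition matrix
\[
P^h\big((i,j),(i,j)+w\big)=P\big((K_0,j),(K_0,j)+w\big).
\]
The matrix $P^v$ on $\N\times\Z$ is defined symmetrically. Fix an integer $K\ge1$ such that the balance equations of $R$ are those of $P^h$ for $i\ge K$ and those of $P^v$ for $j\ge K$, and such that the balance equations of $P^h$ for $j\ge K$ and of $P^v$ for $i\ge K$ read
\begin{equation}\label{eq:interior}
m(n)=\sum_w p_w\,m(n-w).
\end{equation}
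The value $K=K_0+b$ always works.

We write $\cN$ for the class of walks considered in~\cite{CBG}. There $b=K_0=1$, and a jump $w=(s,t)\ne0$ between two states has probability $h_s$ if both lie on the horizontal axis, $v_t$ if both lie on the vertical axis, and $p_w$ otherwise. Here the origin belongs to both axes. For these walks we take $K=1$.

A \emph{rescaling} of $p$ is a law $\tilde p$ with $\tilde p_w=p_w/\Lambda$ for all $w\neq0$ and some $\Lambda\ge1$. As in~\cite{CBG}, rescaling makes room for large boundary rates.

When $R$ is positive recurrent, $m$ denotes its invariant probability measure. We ask which geometric terms can make up $m$, and how many of them there can be.

\section{Invariant measures that are mixtures of geometric terms}\label{sec:char}

We first describe the curve on which the terms lie. We then state the characterization, derive a detection algorithm from it and determine the possible numbers of terms.

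\subsection{Preliminaries}

For $\theta\in\R^2$ let $m_\theta(n)=e^{-\theta\cdot n}$. The geometric term $\rho^i\sigma^j$ is identified with the point $\theta=(-\log\rho,-\log\sigma)$ of $U=(0,\infty)^2$.

\begin{definition}[Mixture]
The measure $m$ is a \emph{mixture} if there is a finite signed Borel measure $\mu$ on $U$ such that
\begin{equation}\label{eq:mix}
m(n)=\int_U m_\theta(n)\,\mu(d\theta)
\end{equation}
for all $n\in S$. It is \emph{induced} by a finite set $\Gamma\subset U$ if $m=\sum_{\theta\in\Gamma}\alpha_\theta m_\theta$ on $S$ with all $\alpha_\theta\ne0$.
\end{definition}

Absolutely convergent series of geometric terms are mixtures.

\begin{definition}[Staircase]
A \emph{staircase} is a finite sequence of distinct points of $U$ such that the segments between consecutive points, called \emph{edges}, are alternately horizontal and vertical. It is \emph{odd} if its number of points is odd. An odd staircase is always numbered $\theta^0,\dots,\theta^{2k}$ in such a way that, for $k\ge1$, the first edge is horizontal and the last edge is vertical.
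\end{definition}

Put
\[
\varphi(\theta)=\sum_w p_we^{\theta\cdot w},\qquad
Q=\{\theta\in U:\varphi(\theta)=1\},\qquad
C=\{\theta\in[0,\infty)^2:\varphi(\theta)\le1\}.
\]
The set $Q$ consists of the geometric terms that satisfy~\eqref{eq:interior}. Neither $Q$ nor $C$ changes under rescaling. By (A) the function $\varphi$ is strictly convex, so
\begin{equation}\label{eq:grad}
\nabla\varphi(\theta)\cdot(\theta-\eta)>0\qquad\text{if }\theta\in Q,\ \varphi(\eta)\le1,\ \eta\neq\theta.
\end{equation}
Taking $\eta=0$ shows that at each point of $Q$ at least one partial derivative of $\varphi$ is positive.

A line contains at most two points of $Q$. If $\theta,\eta\in Q$ differ only in coordinate $\nu$ and $\theta_\nu<\eta_\nu$, we write $\theta\to\eta$ and call $\eta$ a \emph{successor} of $\theta$. By~\eqref{eq:grad} we then have
\begin{equation}\label{eq:arrow}
\partial_\nu\varphi(\theta)<0<\partial_\nu\varphi(\eta).
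\end{equation}
Hence each point has at most one successor. A sequence $\theta^0\to\dots\to\theta^r$ is an \emph{ascending path}.

\begin{lemma}\label{lem:geom}
\leavevmode
\begin{enumerate}
\item Let $\Gamma\subset Q$ be finite, and join two of its points when they share a coordinate. Each connected component is a staircase in which all arrows lead towards one point, its \emph{peak}.
\item Under (B), the set $C$ is compact and the number of edges of an ascending path is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum $\theta_1+\theta_2$ increases along arrows, so each component has $q\ge1$ points without a successor in $\Gamma$. A component with $N$ points has $N-q$ edges. It is connected, so $q=1$ and it is a tree. Each point has at most one horizontal and one vertical edge, which proves the first part.

If the closed convex set $C$ were unbounded, it would contain a ray from $0$. Under (B), $\varphi$ tends to infinity along every such ray. So $C$ is compact. If $Q\neq\emptyset$, then $\inf\varphi<1$, so $\nabla\varphi$ does not vanish on $\{\varphi=1\}$. Thus $\max_\nu|\partial_\nu\varphi|\ge\gamma$ on $Q$ for some $\gamma>0$. On $C$ we have $0\le\partial_\nu^2\varphi\le b^2$. By~\eqref{eq:arrow}, an edge in direction $\nu$ with endpoint $\theta$ therefore has length at least $|\partial_\nu\varphi(\theta)|/b^2$. So $\theta_1+\theta_2$ grows by at least $\gamma/b^2$ over any two consecutive edges of an ascending path.
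\end{proof}

For $\theta\in Q$, the errors of $m_\theta$ in the two boundary layers are the vectors
\[
H(\theta)=\big((m_\theta P^h-m_\theta)(0,j)\big)_{0\le j<K},\qquad
V(\theta)=\big((m_\theta P^v-m_\theta)(i,0)\big)_{0\le i<K}.
\]
In line with~\cite{CBG}, let $\Hs=\{\theta\in Q:H(\theta)=0\}$ and $\Vs=\{\theta\in Q:V(\theta)=0\}$. Thus $\theta\in\Hs$ means that $m_\theta$ is invariant for $P^h$.

\subsection{Characterization}

The characterization rests on the following comparison.

\begin{lemma}\label{lem:key}
If $\theta,\eta\in\Hs$ and $\theta_1<\eta_1$, then $\partial_2\varphi(\theta)<0$. If $\theta,\eta\in\Vs$ and $\theta_2<\eta_2$, then $\partial_1\varphi(\theta)<0$.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first statement. Let $\lambda=\theta_1/\eta_1\in(0,1)$ and define $\zeta\in\R^2$ by $\theta=\lambda\eta+(1-\lambda)\zeta$. Then $\zeta_1=0$. H\"older's inequality gives
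\[
m_\eta^\lambda m_\zeta^{1-\lambda}=m_\theta=m_\theta P^h\le(m_\eta P^h)^\lambda(m_\zeta P^h)^{1-\lambda}=m_\eta^\lambda(m_\zeta P^h)^{1-\lambda}.
\]
Hence $m_\zeta\le m_\zeta P^h$. This inequality is strict for $j\ge K$, because $\varphi(\zeta)>1$ by strict convexity.

The function $m_\zeta$ depends only on $j$, and $P^h$ is stochastic and invariant under horizontal shifts. Therefore
\[
\sum_{j\ge0}(m_\zeta P^h)(0,j)=\sum_{j\ge0}m_\zeta(0,j).
\]
This is compatible with the strict inequality only if both sums are infinite. Thus $\zeta_2\le0$. On the other hand, \eqref{eq:grad} gives
\[
(1-\lambda)\,\zeta_2\,\partial_2\varphi(\theta)=\nabla\varphi(\theta)\cdot(\theta-\lambda\eta)
=(1-\lambda)\nabla\varphi(\theta)\cdot\theta+\lambda\nabla\varphi(\theta)\cdot(\theta-\eta)>0 .
\]
It follows that $\partial_2\varphi(\theta)<0$.
\end{proof}

We can now state the main theorem. It is proved in Appendix~\ref{app:main}.

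\begin{theorem}\label{thm:main}
Let $R$ be a positive recurrent random walk satisfying (A), and suppose that \eqref{eq:mix} holds for all but finitely many $n\in S$. Assume that $\mu$ has finite support or that (B) holds. Then
\begin{enumerate}
\item the support $\Gamma$ of $\mu$ is an odd staircase $\theta^0,\dots,\theta^{2k}$ in $Q$, and in particular it is finite;
\item $\Gamma\cap\Hs=\{\theta^0\}$ and $\Gamma\cap\Vs=\{\theta^{2k}\}$.
\end{enumerate}
\end{theorem}

In~\cite{AD,LM} the geometric form is required only off the axes. The first conclusion also holds in that setting. The proof is again in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:off}
Let $R$ be a positive recurrent random walk satisfying (A) and (B). Suppose that $P(n,n')=p_{n'-n}$ whenever $n,n'\ge(1,1)$, and that $P^h$ and $P^v$ allow a jump off the horizontal and the vertical axis, respectively. If \eqref{eq:mix} holds for all but finitely many $n\ge(1,1)$, then the support of $\mu$ is an odd staircase in $Q$.
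\end{proposition}

The next theorem shows that parity and convexity are the only restrictions on the staircase. It is proved in Section~\ref{sec:constr}.

\begin{theorem}\label{thm:converse}
A finite set $\Gamma\subset U$ induces the invariant measure of some random walk satisfying (A) if and only if $\Gamma$ is an odd staircase and every point of $\Gamma\cup\{0\}$ is a vertex of the convex hull of $\Gamma\cup\{0\}$. The walk can then be chosen to satisfy (B) as well.
\end{theorem}

\subsection{A detection algorithm}\label{sec:alg}

Assume (B). By~\eqref{eq:arrow}, two points of $Q$ at which $\partial_2\varphi>0$ have different first coordinates. Lemma~\ref{lem:key} therefore shows that $\Hs$ contains at most one point $\theta^H$ with $\partial_2\varphi>0$. Likewise, $\Vs$ contains at most one point $\theta^V$ with $\partial_1\varphi>0$. Whatever the length of the jumps, these are the only starting points that have to be examined.

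\medskip
\noindent\textbf{Step 1.} Find $\theta^H$ and $\theta^V$, if they exist.

\noindent\textbf{Step 2.} Let $\Gamma^*$ consist of these points and their iterated successors. This set is finite by Lemma~\ref{lem:geom}.

\noindent\textbf{Step 3.} Solve the following homogeneous linear system in $(\alpha_\theta)_{\theta\in\Gamma^*}$. It consists of the equations
\begin{equation}\label{eq:fibre}
\sum_{\theta:\,\theta_1=a}\alpha_\theta H(\theta)=0,\qquad \sum_{\theta:\,\theta_2=a}\alpha_\theta V(\theta)=0\qquad(a>0),
\end{equation}
together with the balance equations of $\sum_\theta\alpha_\theta m_\theta$ at the states with $i,j<K$.

\begin{corollary}\label{cor:alg}
Let $R$ satisfy (A) and (B). Then $R$ has an invariant probability measure that is a mixture if and only if the system in Step~3 has a non-zero solution. In that case $m$ is a multiple of $\sum_\theta\alpha_\theta m_\theta$. For $R\in\cN$, this happens if and only if $Q$ contains an odd staircase with $\theta^0\in\Hs$ and $\theta^{2k}\in\Vs$.
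\end{corollary}

\begin{proof}
Appendix~\ref{app:main} shows that $\mu$ is carried by $\Gamma^*$ and that its weights satisfy~\eqref{eq:fibre}. Together with Theorem~\ref{thm:main}, this proves both necessity statements.

Conversely, a non-zero solution gives a non-zero summable function $f$ with $fP=f$. Then $|f|P\ge|f|$, and equality holds because the total masses agree. So the positive and negative parts of $f$ are invariant. By irreducibility, $R$ is positive recurrent and $f$ is a multiple of $m$.

For $R\in\cN$ the functions $H$ and $V$ are scalar. On a staircase as in the statement, \eqref{eq:fibre} consists of $2k$ equations in $2k+1$ unknowns, so it has a non-zero solution. The balance equation at the origin follows by summing all the others.
\end{proof}

The points of $\Gamma^*$ are defined by polynomial equations and inequalities in $e^{\theta_1}$ and $e^{\theta_2}$. All steps can therefore be carried out exactly when the transition probabilities are algebraic numbers.

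\subsection{The number of terms}

Assume (B). For $a,c\ge0$ let
\[
F(a)=\max\{\theta_2:\theta\in C,\ \theta_1\le a\},\qquad G(c)=\max\{\theta_1:\theta\in C,\ \theta_2\le c\},
\]
and define
\[
z^0=(0,0),\qquad z^{k+1}=\big(G(z^k_2),F(z^k_1)\big).
\]
The functions $F$ and $G$ are non-decreasing, so $z^0\le z^1\le\cdots$. Let $\kappa$ be the number of $k\ge0$ for which some $\theta\in C$ satisfies $\theta>z^k$, strictly in both coordinates. The next result is proved in Appendix~\ref{app:count}.

\begin{theorem}\label{thm:count}
Let $p$ satisfy (A) and (B). Then $\kappa<\infty$. Consider all random walks whose interior law is a rescaling of $p$ and whose invariant measure is a mixture. The numbers of terms that occur among them are exactly
\[
1,\,3,\,\dots,\,2\kappa-1,
\]
and there is no such walk if $\kappa=0$. If the steps of $p$ lie in $\{-1,0,1\}^2$, each of these numbers occurs within $\cN$. Moreover, the set $\Gamma^*$ of the detection algorithm has at most $2\kappa+2$ points.
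\end{theorem}

\section{Construction of the random walk}\label{sec:constr}

In this section we fix an interior law $p$ satisfying (A) and an odd staircase $\Gamma=\{\theta^0,\dots,\theta^{2k}\}$ in $Q$. We look for boundary transitions for which $\Gamma$ induces the invariant measure. It is convenient to work with a bounded rate matrix $L$ with zero row sums. The walk is then $P=I+L/\Lambda$ for large $\Lambda$, and invariance means $mL=0$.

Call $\Gamma$ \emph{balanced} if $\theta^0_1\le\theta^{2k}_1$ and $\theta^{2k}_2\le\theta^0_2$.

\begin{proposition}\label{prop:real}
The staircase $\Gamma$ induces the invariant measure of a random walk whose interior law is a rescaling of $p$ in each of the following cases:
\begin{itemize}
\item[(a)] $\Gamma$ is balanced;
\item[(b)] $p_{s,0}>0$ and $p_{0,s}>0$ for $1\le s\le k+1$;
\item[(c)] the steps lie in $\{-1,0,1\}^2$. In this case the walk can be chosen in $\cN$.
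\end{itemize}
\end{proposition}

For (a) and (b) we choose the coefficients first, then the rates along the two axes, and finally the rates near the origin. Case (c) is treated separately.

\subsection{The coefficients}

Call an edge \emph{far} if it is vertical with first coordinate greater than $\theta^0_1$, or horizontal with second coordinate greater than $\theta^{2k}_2$.

\begin{lemma}\label{lem:coef}
There are non-zero coefficients such that $m=\sum_{\theta\in\Gamma}\alpha_\theta m_\theta$ is positive on $S$, and such that for each edge $\theta\to\eta$ the ratio $\alpha_\eta/\alpha_\theta$ is less than $-1$ if the edge is far, and positive otherwise.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Write $m_l=m_{\theta^l}$ and let $\theta^r$ be the peak. By Lemma~\ref{lem:geom}, each $\theta\in\Gamma$ satisfies $\theta\ge\theta^0$ or $\theta\ge\theta^{2k}$.

Suppose that $\Gamma$ is balanced. Then $\theta^0$ has the smallest first coordinate and $\theta^{2k}$ the smallest second coordinate. Hence all edges are far and $0<r<2k$. Take $\alpha_{\theta^l}=(-1)^l\lambda^{-|l-r|}$. For $\lambda=1$,
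\[
m=m_r+\sum_{l<r,\ l\text{ even}}(m_l-m_{l+1})+\sum_{l>r,\ l\text{ even}}(m_l-m_{l-1}),
\]
and every bracket is non-negative. For some $c\in(0,1)$ we have $m_0-m_1\ge c\,m_0$ when $i\ge1$, and $m_{2k}-m_{2k-1}\ge c\,m_{2k}$ when $j\ge1$. Furthermore $m_0\le m_{2k}$ when $i=0$, $m_{2k}\le m_0$ when $j=0$, and $m(0,0)=1$. Thus
\[
m\ge c\max(m_0,m_{2k})=c\max_l m_l\quad\text{on }S.
\]
So $m$ stays positive when $\lambda$ is slightly larger than $1$, and then every ratio equals $-\lambda<-1$.

If $\Gamma$ is not balanced, we may assume by symmetry that $\theta^{2k}_1<\theta^0_1$. Then $\theta^{2k}\le\theta^0$. This is clear if $\theta^0$ is the peak. Otherwise $\partial_1\varphi(\theta^0)<0<\partial_2\varphi(\theta^0)$, and it follows from~\eqref{eq:grad}. Hence $m_{2k}\ge m_l$ for all $l$, and the last edge is not far. Choose coefficients with admissible ratios and $\alpha_{\theta^{2k}}=1$. Multiplying all the other coefficients by a small positive number keeps the ratios admissible and makes $m$ positive.
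\end{proof}

\subsection{The boundary layers}

Let $m$ be as in Lemma~\ref{lem:coef}, extended to $\Z\times\N$ by the same formula. Let $b$ bound the steps of $p$.

\begin{lemma}\label{lem:half}
In cases (a) and (b) there is a rate matrix $L^h$ on $\Z\times\N$, invariant under horizontal shifts and with bounded jumps, such that $mL^h=0$. Up to horizontal shifts, only finitely many of its rates differ from the corresponding $p_w$. All steps of $p$ that stay in the half-plane have positive rate, and only horizontal steps can have a rate below $p_w$. For some $J>b$, all jumps of length one within the strip $0\le j<J$ have positive rate.
\end{lemma}

\begin{proof}
Let $\cA$ be the set of the $k+1$ first coordinates of $\Gamma$, and let $a_*=\theta^0_1$. Write
\[
m(i,j)=\sum_{a\in\cA}e^{-ai}g_a(j).
\]
By Lemma~\ref{lem:coef}, for $a>a_*$ the function $g_a$ has opposite signs at $j=0$ and at large $j$. For $a\le a_*$ its one or two coefficients have the same sign, so it never vanishes. Choose $J>b$ such that each $g_a$ with $a>a_*$ takes both signs on $\{0,\dots,J-1\}$.

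Start with the matrix $L$ that gives rate $p_w$ to every step that stays in the half-plane, plus rate $1$ to every jump of length one within the strip $j<J$. Since $\Gamma\subset Q$,
\[
(mL)(i,j)=\sum_{a\in\cA} e^{-ai}d(a,j),\qquad d(a,j)=0\ \text{ for }j\ge J .
\]
So the error $d$ lies in the finite-dimensional space $E=\R^{\cA\times\{0,\dots,J-1\}}$. We remove it by two kinds of modifications.

\emph{Jumps within the strip.} Let $0\le j,j'<J$ and $s\in\Z$. Adding the jumps $(i,j)\mapsto(i+s,j')$ at unit rate adds to $d$ the vector $D_{j,j',s}$ given by
\[
D_{j,j',s}(a,\cdot)=g_a(j)\big(e^{as}\mathbf 1_{j'}-\mathbf 1_j\big).
\]

\emph{Rare long jumps.} These are used only for $a<a_*$, so they do not arise in case (a). Fix $a<a_*$ and $j'<J$, and let $\eta$ be the lower of the two points of $\Gamma$ with first coordinate $a$. Then $\partial_2\varphi(\eta)<0$. By~\eqref{eq:grad}, an integer vector $w=(s,t)$ with direction close to $\nabla\varphi(\eta)$ satisfies $t<0$ and
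\[
w\cdot(\theta-\eta)<0\qquad\text{for all }\theta\in(\Gamma\cup\{0\})\setminus\{\eta\}.
\]
In particular $\varepsilon_N=e^{-N\eta\cdot w}\to0$. Add the jump $Nw$, at rate $\varepsilon_N$, from every state of row $j'-Nt$. The extra inflow at a state $n$ of row $j'$ is
\[
\sum_{\theta\in\Gamma}\alpha_\theta e^{N(\theta-\eta)\cdot w}m_\theta(n).
\]
The extra outflow in row $j'-Nt$ is $\varepsilon_Nm$. By polynomial interpolation there are real numbers $\beta_1,\dots,\beta_{k+1}$ with $\sum_q\beta_q(e^{aq}-1)=1$ for all $a\in\cA$. We cancel the outflow exactly by adding $\varepsilon_N\beta_q$ to the rate of the step $(q,0)$ in that row. The net change of $d$ is then a vector $W^N_{a,j'}\in E$. As $N\to\infty$, it converges to
\[
W_{a,j'}=\alpha_\eta e^{-\eta_2j'}\mathbf 1_{(a,j')}.
\]

We claim that the vectors $D$ and $W$ generate $E$ as a convex cone. Otherwise some $u\ne0$ has a non-negative inner product with all of them. In particular,
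\begin{equation}\label{eq:dual}
\sum_{a\in\cA} g_a(j)\big(e^{as}u(a,j')-u(a,j)\big)\ge0\qquad(0\le j,j'<J,\ s\in\Z).
\end{equation}
Let $\bar a$ be the largest $a$ with $u(a,\cdot)\ne0$. Letting $s\to+\infty$ gives $g_{\bar a}(j)u(\bar a,j')\ge0$ for all $j,j'<J$. So $g_{\bar a}$ does not change sign in the strip, and $\bar a\le a_*$. For $a<\bar a$, the vectors $W_{a,j}$ give $g_a(j)u(a,j)\ge0$. Thus $g_a(j)u(a,j)\ge0$ for all $a$ and $j$. Letting $s\to-\infty$ in~\eqref{eq:dual} gives $\sum_ag_a(j)u(a,j)\le0$. Hence $u(\bar a,\cdot)=0$, a contradiction.

By the claim, finitely many of the vectors $D$ and $W$ contain a ball around $0$ in their convex hull. For large $N$ this remains true, with half the radius, when each $W$ is replaced by $W^N$. Hence $-d$ is a non-negative combination of these vectors $D$ and $W^N$, with coefficients bounded in $N$. The corresponding modifications of $L$ give $mL^h=0$. The only rates that may decrease are those of the steps $(q,0)$ with $1\le q\le k+1$, and they decrease by $O(\max\varepsilon_N)$. By (b) they stay positive for large $N$.
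\end{proof}

\subsection{Completion of the construction}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
\emph{Cases (a) and (b).} Give each step $w$ the rate $p_w$. Apply the changes of Lemma~\ref{lem:half} along the horizontal axis, and those of its symmetric version along the vertical axis. Drop all jumps that start or end outside $S$. The two sets of changes reduce different rates, so the result is a rate matrix $L$.

The function $\delta=mL$ vanishes when $i$ or $j$ is large, so it has finite support. Its sum is zero because $m$ is summable and the rates are bounded. If $\delta\ne0$, add for all $n,n'$ a jump from $n$ to $n'$ at rate
\[
\frac{\delta^+(n)\,\delta^-(n')}{m(n)\sum_{n''}\delta^+(n'')}.
\]
Now $mL=0$, and $P=I+L/\Lambda$ has the form required in Section~\ref{sec:model}, with suitably large $b$ and $K_0$.

It remains to check irreducibility. There is a positive summable invariant measure, so all states are recurrent. It therefore suffices to show that the undirected transition graph is connected. The union of the two strips is connected. Any other state is joined to a strip by repeating $w$ or $-w$, where $w$ is a step and the sign is chosen so that one coordinate decreases.

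\emph{Case (c).} We follow the construction of~\cite[Section~4.2]{CBG} and check that no coefficient vanishes. For rates $h_{\pm1}$ along the horizontal axis, the error of $m_\theta$ on that axis is
\[
H(\theta)=h_1(e^{\theta_1}-1)+h_{-1}(e^{-\theta_1}-1)+\sum_s\big(p_{s,-1}e^{s\theta_1-\theta_2}-p_{s,1}\big).
\]
The positive solutions $(h_1,h_{-1})$ of $H(\theta^0)=0$ form a half-line with direction $(e^{-\theta^0_1},1)$. Along it, $H(\theta)$ has slope $(e^{\theta_1}-1)(e^{-\theta_1^0}-e^{-\theta_1})$, which is non-zero for $\theta\in\Gamma\setminus\{\theta^0\}$. So we can choose $h_{\pm1}>0$ such that $H$ vanishes on $\Gamma$ only at $\theta^0$. Choose $v_{\pm1}>0$ in the same way for $\theta^{2k}$.

Each edge now gives one equation~\eqref{eq:fibre} with two non-zero coefficients. Hence there is a solution with all $\alpha_\theta\ne0$. The states on the axes communicate. Since $Q\ne\emptyset$, some step has a negative coordinate and some step has a positive coordinate. Repeating these steps shows that every state leads to an axis and can be reached from an axis. So the walk is irreducible, and we conclude as in Corollary~\ref{cor:alg}.
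\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Necessity follows from Theorem~\ref{thm:main}, because the strictly convex function $\varphi$ equals $1$ on $\Gamma_0=\Gamma\cup\{0\}$.

For sufficiency, let $|\Gamma|=2k+1$, and put $T(w)=(e^{\eta\cdot w})_{\eta\in\Gamma_0}$ for $w\in\Z^2$. Each $\theta\in\Gamma_0$ is a vertex, so some $w\in\Z^2$ satisfies $w\cdot(\eta-\theta)<0$ for all other $\eta\in\Gamma_0$. Then $e^{-N\theta\cdot w}T(Nw)$ tends to the unit vector with index $\theta$. The convex cone generated by the $T(w)$ is thus dense in the non-negative orthant, and so it contains the interior of that orthant.

For small $\varepsilon>0$ it follows that $\mathbf 1-\varepsilon\sum_{\|w\|_\infty\le k+1}T(w)$ lies in this cone. Hence $\mathbf 1=\sum_wp_wT(w)$ for a finitely supported $p\ge0$ with $p_w>0$ whenever $\|w\|_\infty\le k+1$. The coordinate $\eta=0$ shows that $p$ is a probability law, and the other coordinates show that $\Gamma\subset Q$. This law satisfies (A) and (B), and Proposition~\ref{prop:real}(b) applies.
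\end{proof}

\section{Illustrations}\label{sec:ex}

We apply Theorem~\ref{thm:count} to three types of interior law.

\begin{example}
Suppose that (A) and (B) hold and that all steps are parallel to the axes, with arbitrary lengths. Then $\varphi(\theta)=\varphi_1(\theta_1)+\varphi_2(\theta_2)$. If $Q$ contained three corners of a rectangle with sides parallel to the axes, it would contain the fourth, contrary to Lemma~\ref{lem:geom}. So $\kappa\le1$. Whatever the boundary behaviour, an invariant measure that is a mixture is a single geometric term.
\end{example}

In the next two examples $p$ is symmetric in the coordinates. Write $X=e^{\theta_1}$, $Y=e^{\theta_2}$ and $z^k=(\log Z_k,\log Z_k)$. Let $X=Y=Z^*$ be the point of $Q$ on the diagonal. By symmetry and convexity, $\kappa$ is the number of $k$ with $Z_k<Z^*$.

\begin{example}
Let $p_{1,0}=p_{0,1}=0.05$, $p_{-1,1}=p_{1,-1}=p_{-1,0}=p_{0,-1}=0.2$ and $p_{0,0}=0.1$, as in~\cite[Example~3]{CBG}. The curve $Q$ is given by
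\[
X+Y+4\Big(\frac XY+\frac YX+\frac1X+\frac1Y\Big)=18,
\]
and $Z^*=4$. The recursion gives $Z_0=1$, $Z_1=8/5$, $Z_2=104/35$ and $Z_3>4$. Thus $\kappa=3$, and the possible numbers of terms are $1$, $3$ and $5$. The five terms found in~\cite{CBG} cannot be exceeded by any choice of boundary transitions, even with long jumps.
\end{example}

\begin{example}
Let $p_{1,-1}=p_{-1,1}=p_{-1,-1}=1/(3+\varepsilon)$ and $p_{1,1}=\varepsilon/(3+\varepsilon)$, where $0<\varepsilon\le1/3$. The set $C$ is given by $X,Y\ge1$ and
\[
\frac XY+\frac YX+\frac1{XY}+\varepsilon XY\le3+\varepsilon,
\]
and $Z^*=\varepsilon^{-1/2}$. On $C$ we have $Y<4X$, so $Z_{k+1}\le4Z_k$. The point $(X,3X/2)$ satisfies the inequality at $X=1$ and at $X=2Z^*/3$, and by convexity also in between. So $Z_{k+1}\ge\min(3Z_k/2,Z^*)$. Therefore
\[
\frac{\log(1/\varepsilon)}{2\log4}\le\kappa\le\Big\lceil\frac{\log(1/\varepsilon)}{2\log(3/2)}\Big\rceil .
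\]
In this family the maximal number of terms grows like $\log(1/\varepsilon)$ as the transition to the Northeast disappears. In particular, every odd number of terms occurs in $\cN$.
\end{example}

\section{Conclusion and discussion}\label{sec:concl}

For random walks with bounded jumps satisfying (A), we have determined all finite sets of geometric terms that induce an invariant measure. Under (B), infinite sums and continuous mixtures add nothing, and the possible numbers of terms can be read off from the interior law. For the approximation scheme of~\cite{CBG}, this means that nothing is lost by using only perturbed walks with an odd number of terms, and Theorem~\ref{thm:count} tells how many terms are available.

The restriction to $\rho,\sigma>0$ is needed for long jumps. Consider a queue with single services at rate $1$ and arrivals in pairs at rate $\lambda<1/2$. Its invariant measure is proportional to $\rho_+^{i+1}-\rho_-^{i+1}$, where $\rho_-<0<\rho_+$ are the roots of $\rho^2=\lambda(\rho+1)$. Its product with an independent $M/M/1$ queue has two terms.

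Two questions are not settled here. When (B) fails, our results cover finite sums only. For a fixed interior law with long jumps, we have realized every possible number of terms, but we have realized the unbalanced staircases only under condition (b) of Proposition~\ref{prop:real}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need three lemmas. The first turns the balance equations into conditions on $\mu$. The second shows that $\mu$ has finite support, and the third determines the shape of this support.

\begin{lemma}\label{lem:fibre}
Under the assumptions of Theorem~\ref{thm:main}, the measure $\mu$ is carried by $Q$, and for every Borel set $I\subset(0,\infty)$,
\begin{equation}\label{eq:fibremu}
\int_{\{\theta_1\in I\}}H\,d\mu=0,\qquad\int_{\{\theta_2\in I\}}V\,d\mu=0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $x=e^{-\theta_1}$ and $y=e^{-\theta_2}$, and let $i_0\ge b$ be large. Equation~\eqref{eq:interior} gives $\int x^iy^j(\varphi-1)\,d\mu=0$ for $i,j\ge i_0$. The function $(xy)^{i_0}(\varphi-1)$ is bounded. Hence $(xy)^{i_0}(\varphi-1)\mu$ is a finite signed measure on the unit square whose moments all vanish. By the Weierstrass theorem it is zero, so $\mu$ is carried by $Q$.

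In both cases of the theorem, $\mu$ is now carried by a bounded set, on which $H$ and $V$ are bounded. The balance equations with $i\ge i_0$ and $j<K$ give $\int x^iH\,d\mu=0$. By the same argument in one variable, the image of $H\mu$ under $\theta\mapsto\theta_1$ is zero. The statement for $V$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:finite}
Under (B), a finite signed measure $\mu$ on $Q$ that satisfies~\eqref{eq:fibremu} is carried by the finite set $\Gamma^*$ of Section~\ref{sec:alg}.
\end{lemma}

\begin{proof}
Let $Q_r$ be the set of $\theta\in Q\setminus\Gamma^*$ for which the longest ascending path ending at $\theta$ has $r$ edges. These sets are semialgebraic in $(x,y)$, hence Borel. By Lemma~\ref{lem:geom} they cover $Q\setminus\Gamma^*$. We show by induction on $r\ge0$ that $|\mu|(Q_r)=0$.

Let $B=\{\theta\in Q_r:\partial_2\varphi(\theta)>0\}$. This set lies on the graph of a continuous function of $\theta_1$. Let $B'\subset B$ be Borel, and let $I$ be its projection on the first coordinate, which is then Borel too.

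Consider $\eta\in Q\setminus B'$ with $\eta_1\in I$. By~\eqref{eq:arrow}, $\eta$ has a successor in $B'$. Since $\Gamma^*$ is closed under taking successors, $\eta\notin\Gamma^*$. Hence $\eta\in Q_{r'}$ for some $r'<r$. These points form a $|\mu|$-null set, which is empty if $r=0$. So \eqref{eq:fibremu} gives $\int_{B'}H\,d\mu=0$ for every Borel set $B'\subset B$.

The vector $H$ vanishes nowhere on $B$, because $B$ does not contain $\theta^H$. Therefore $|\mu|(B)=0$. The same argument with $V$ applies to $\{\theta\in Q_r:\partial_1\varphi(\theta)>0\}$, and the two sets cover $Q_r$.
\end{proof}

\begin{lemma}\label{lem:odd}
Let $\Gamma\subset Q$ be finite and non-empty, and let non-zero coefficients $(\alpha_\theta)_{\theta\in\Gamma}$ satisfy~\eqref{eq:fibre}. Then $\Gamma$ is an odd staircase with $\theta^0\in\Hs$ and $\theta^{2k}\in\Vs$.
\end{lemma}

\begin{proof}
Call $\theta\in\Gamma$ an \emph{$H$-end} if no other point of $\Gamma$ has the same first coordinate, and a \emph{$V$-end} if no other point has the same second coordinate. By~\eqref{eq:fibre}, $H$-ends lie in $\Hs$ and $V$-ends lie in $\Vs$. Each component of $\Gamma$ is a staircase, so it has exactly two ends. Here an isolated point counts as one end of each type. We first prove the following claim.

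\smallskip
$(*)$ \emph{If $\theta,\theta'$ are $H$-ends and $\theta_1<\theta'_1$, then the component of $\theta$ has a $V$-end $\eta\le\theta$ with $\partial_1\varphi(\eta)>0>\partial_2\varphi(\eta)$.}
\smallskip

Lemma~\ref{lem:key} gives $\partial_2\varphi(\theta)<0$, and hence $\partial_1\varphi(\theta)>0$. If $\theta$ is isolated, take $\eta=\theta$. Otherwise its only edge is horizontal and points to $\theta$, so $\theta$ is the peak. The other end $\eta$ then satisfies $\eta\le\theta$, and its edge points away from it. If that edge were horizontal, $\eta$ would be an $H$-end with $\partial_1\varphi(\eta)<0<\partial_2\varphi(\eta)$ and $\eta_1<\theta'_1$. This contradicts Lemma~\ref{lem:key}. So the edge is vertical, and $(*)$ follows from~\eqref{eq:arrow}.

The claim also holds with the coordinates, and the letters $H$ and $V$, interchanged. Consequently no component has two ends of the same type. Each component is therefore an odd staircase from an $H$-end to a $V$-end.

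Suppose that there are two components. Let $\theta,\theta'$ be their $H$-ends, with $\theta_1<\theta'_1$, and let $\eta,\eta'$ be the corresponding $V$-ends. By $(*)$ we have $\eta\le\theta$ and $\partial_1\varphi(\eta)>0>\partial_2\varphi(\eta)$. Lemma~\ref{lem:key} then excludes $\eta_2<\eta'_2$, so $\eta'_2<\eta_2$. The symmetric form of $(*)$ gives $\theta'\le\eta'$. Thus
\[
\eta_1\le\theta_1<\theta'_1,\qquad\theta'_2\le\eta'_2<\eta_2 .
\]
Hence $\nabla\varphi(\eta)\cdot(\eta-\theta')<0$, which contradicts~\eqref{eq:grad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $m>0$, the measure $\mu$ is non-zero. By Lemma~\ref{lem:fibre}, and by Lemma~\ref{lem:finite} when (B) holds, its support is a finite subset $\Gamma$ of $Q$ and its weights satisfy~\eqref{eq:fibre}. Lemma~\ref{lem:odd} shows that $\Gamma$ is an odd staircase with $\theta^0\in\Hs$ and $\theta^{2k}\in\Vs$.

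Suppose that some $\theta\in\Gamma\setminus\{\theta^0\}$ lies in $\Hs$. It is joined by a vertical edge to a point $\eta$, and \eqref{eq:fibre} gives $H(\eta)=0$. Deleting this edge splits $\Gamma$ into two parts, each of which satisfies~\eqref{eq:fibre}. By Lemma~\ref{lem:odd} both parts have an odd number of points, so $|\Gamma|$ is even. This is a contradiction. The argument for $\Vs$ is the same.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:off}]
As in Lemma~\ref{lem:fibre}, $\mu$ is carried by the bounded set $Q$. So $M=\int m_\theta\,\mu(d\theta)$ is defined on $\Z^2$ and satisfies~\eqref{eq:interior} there. Let $r_s=\sum_{j\ge1}P^h((0,0),(s,j))$. For large $i$, subtract the equation for $M$ from the balance equation at $(i,j)$, and sum over $j\ge1$. This gives
\[
\sum_sr_s\,m(i-s,0)=\int e^{-i\theta_1}q(\theta)\,\mu(d\theta),\qquad
q(\theta)=\sum_s\sum_{t\ge j\ge1}p_{s,t}\,e^{s\theta_1+(t-j)\theta_2}.
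\]
By (B) we have $q>0$, and by assumption $r(\theta_1)=\sum_sr_se^{s\theta_1}>0$. Let $\tilde m_\theta$ be $m_\theta$ with its values on the row $j=0$ multiplied by $q(\theta)/r(\theta_1)$. For large $i$ and all $j\ge0$,
\[
\sum_sr_s\,m(i-s,j)=\int r(\theta_1)\,\tilde m_\theta(i,j)\,\mu(d\theta).
\]
The left-hand side satisfies the balance equations of $P^h$ for large $i$.

Take $K=K_0+b$, and define $H$ and $\Hs$ with $\tilde m_\theta$ in place of $m_\theta$. Treat $V$ symmetrically. Since $r$ is positive and depends only on $\theta_1$, the proof of Lemma~\ref{lem:fibre} gives~\eqref{eq:fibremu}. Lemma~\ref{lem:key} also remains valid. In its proof, replace $m_\zeta$ by $(\tilde m_\theta\tilde m_\eta^{-\lambda})^{1/(1-\lambda)}$, which is positive, depends only on $j$ and equals $m_\zeta$ for $j\ge1$. Apart from continuity, Lemmas~\ref{lem:finite} and~\ref{lem:odd} use no other property of $H$ and $V$, and the result follows.
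\end{proof}

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

We first bound the length of a staircase, and then construct balanced staircases that attain the bound.

\begin{lemma}\label{lem:upper}
If $Q$ contains a staircase with $2k+1$ points, then $k<\kappa$. An ascending path has at most $\kappa$ edges.
\end{lemma}

\begin{proof}
Suppose that $\theta\in Q$ has a horizontal outgoing edge, so that $\partial_1\varphi(\theta)<0<\partial_2\varphi(\theta)$. By~\eqref{eq:grad}, every $\eta\in C$ with $\eta_1<\theta_1$ has $\eta_2<\theta_2$. Thus $\theta_1>a\ge0$ implies $\theta_2>F(a)$. Likewise, if $\theta$ has a vertical outgoing edge, then $\theta_2>c\ge0$ implies $\theta_1>G(c)$.

Let $\eta^0\to\dots\to\eta^r$ with $r\ge1$, and let the last edge change coordinate $\nu$. We claim that
\begin{equation}\label{eq:asc}
\eta^r_\nu>z^{r-1}_\nu,\qquad\eta^r_{3-\nu}>z^r_{3-\nu}.
\end{equation}
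Indeed, $\eta^{r-1}_\nu>z^{r-1}_\nu$. For $r=1$ this holds because $z^0=0$. For $r>1$ it holds by induction, because the previous edge changes the other coordinate. The first inequality in~\eqref{eq:asc} follows at once, and the second follows from the preceding paragraph. In particular $\eta^r>z^{r-1}$, so $r\le\kappa$.

A staircase with $2k+1$ points consists of two ascending paths that end at its peak and have $2k$ edges in total. If one of them has more than $k$ edges, the peak exceeds $z^k$ by~\eqref{eq:asc}. If both have $k\ge1$ edges, their last edges have different directions, and the second inequality in~\eqref{eq:asc} again shows that the peak exceeds $z^k$. For $k=0$ this is trivial. Hence $k<\kappa$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $k<\kappa$, then $Q$ contains a balanced staircase with $2k+1$ points.
\end{lemma}

\begin{proof}
The function $F$ is concave and non-decreasing. It is upper semicontinuous because $C$ is compact, and hence it is continuous on $[0,\infty)$. Suppose that $0<a<a'$ and $0<F(a)<F(a')$. Then $F$ is strictly increasing on $[0,a]$, so the maximum that defines $F(a)$ is attained at $\theta_1=a$. Thus $(a,F(a))\in Q$. The same remarks apply to $G$.

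Let $(a_0,c_0)$ maximize $(\theta_1-z^k_1)(\theta_2-z^k_2)$ over $\{\theta\in C:\theta\ge z^k\}$. The maximum is positive, so $(a_0,c_0)>z^k$ and $(a_0,c_0)\in Q$. By the Lagrange condition, both partial derivatives of $\varphi$ are positive at this point. Hence $c_0<F(a_0)$ and $a_0<G(c_0)$.

Suppose that for some $l<k$ we have found $(a_l,c_l)>z^{k-l}$ with $c_l<F(a_l)$ and $a_l<G(c_l)$. Then
\[
F(z_1^{k-l-1})<c_l<F(a_l),\qquad G(z_2^{k-l-1})<a_l<G(c_l).
\]
By continuity there are $a_{l+1}\in(z_1^{k-l-1},a_l)$ and $c_{l+1}\in(z_2^{k-l-1},c_l)$ with $F(a_{l+1})=c_l$ and $G(c_{l+1})=a_l$. The pair $(a_{l+1},c_{l+1})$ satisfies the induction hypothesis. By the first paragraph, $(a_{l+1},c_l)$ and $(a_l,c_{l+1})$ lie in $Q$.

The points $(a_0,c_0)$ and $(a_l,c_{l-1})$, $(a_{l-1},c_l)$ for $1\le l\le k$ form the staircase
\[
\dots,\ (a_1,c_2),\ (a_1,c_0),\ (a_0,c_0),\ (a_0,c_1),\ (a_2,c_1),\ \dots
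\]
For $k\ge1$ its ends are $\theta^0=(a_k,c_{k-1})$ and $\theta^{2k}=(a_{k-1},c_k)$, so it is balanced. A single point is balanced by definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Lemma~\ref{lem:geom}, staircases in $Q$ have bounded length, so Lemma~\ref{lem:lower} gives $\kappa<\infty$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:upper}, an invariant measure that is a mixture has $2k+1$ terms with $k<\kappa$. Conversely, for each $k<\kappa$, Lemma~\ref{lem:lower} and Proposition~\ref{prop:real}(a) give a walk with exactly $2k+1$ terms. If the steps lie in $\{-1,0,1\}^2$, Proposition~\ref{prop:real}(c) gives such a walk in $\cN$. Finally, $\Gamma^*$ is the union of at most two ascending paths, and by Lemma~\ref{lem:upper} each has at most $\kappa+1$ points.
\end{proof}

\end{document}
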